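# Message Passing for Exact Posterior Means in Known Loopy Gaussian Graphical Models in $D+\tilde O(\sqrt N)$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the nodes of a Gaussian graphical model need to find their exact posterior means by exchanging scalar messages along the edges of the graph. The model is assumed known in advance, so that gains can be computed before the observations arrive. We show that for every positive definite model on a connected graph with $N$ nodes and diameter $D$, $D+O(\sqrt N\log^3N)$ rounds suffice in exact arithmetic. This is nearly optimal in the worst case. Every graph carries a model that needs $D$ rounds, and some models on graphs of logarithmic diameter need $\Omega(\sqrt{N/\log N})$ rounds when the messages are continuous functions. If instead each node knows only its own parameters, and messages and outputs are continuously differentiable, some graphs of diameter two need $\Omega(N)$ rounds. For known models on graphs that exclude a fixed minor, with separate messages on each edge, $DN^{o(1)}$ rounds suffice.

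*Key words:* Gaussian inference, message passing, loopy graphs, finite time algorithms, round complexity

## 1 Introduction

In a sensor network, each node makes one observation, while the best estimate of its state depends on the observations of all the nodes. When the links carry only a few numbers at a time, a basic cost of inference is the number of rounds of communication that pass before every node has its estimate.

For a Gaussian graphical model on a tree this cost is known: message passing [17] is exact after $D$ rounds, where $D$ is the diameter. On a graph with loops, the same algorithm gives the correct means if it converges [22]. Convergence, however, requires conditions on the model [15], and is in general only asymptotic.

Plarre and Kumar [19] used the equivalence of message passing and Gaussian elimination to obtain a finite time algorithm for every graph. They treat the $L$ endpoints of the edges outside a spanning tree as "special nodes," solve a subsystem for them, and send its solution to all the other nodes. Embedded trees [20] and feedback message passing [12] also correct a tree computation, and nested dissection [11] works with separators. All these methods are efficient when some set of nodes or edges is small, but that set can have size proportional to $N$. Extrapolation of a linear iteration, as in finite time consensus [21], takes $O(N)$ rounds. We know of no earlier exact method, with or without precomputation, that takes $o(N)$ rounds on all graphs of small diameter.

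More is known about approximate solutions when the matrix is a graph Laplacian. Forster et al. [6] reach accuracy $\varepsilon$ in $N^{o(1)}(D+\sqrt N)\log(1/\varepsilon)$ rounds, and Anagnostides et al. [1] replace $D+\sqrt N$ by $D$ on graphs that exclude a fixed minor. These algorithms need no precomputation, but they rely on the structure of Laplacians.

We consider arbitrary positive definite models that are known before the observations arrive, as in a Kalman filter with precomputed gains. We show that the exact posterior means can be found in
$$D+O(\sqrt N\log^3N)$$
rounds, in each of which a node broadcasts one real number (Theorem 1). Thus the loops cost at most $\tilde O(\sqrt N)$ extra rounds, whatever their number and whatever the conditioning of the model. If the graph excludes a fixed minor and each edge can carry its own message, $DN^{o(1)}$ rounds suffice (Theorem 2). For continuous messages, the worst-case bound is optimal up to logarithmic factors (Theorem 3). For continuously differentiable algorithms, no sublinear bound holds on all graphs of small diameter without advance knowledge of the model (Theorem 4).

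The algorithm applies the three stages of [19] recursively, but chooses the special nodes so as to remove bottlenecks instead of loops. What remains may be far from a tree. It is, however, so well connected that a dense matrix can be applied quickly by distributing its blocks among the nodes. The fraction of special nodes is squared from one level to the next, so the recursion has only $O(\log\log N)$ levels.

The graph tools are adapted from earlier work. They are region growing [9], well-linked decompositions [4], hierarchies of such decompositions [16,13], multiplicative weights [2], and random delays [8]. We prove the versions that Theorem 1 needs.

Section 2 describes the setting, and Section 3 reviews two facts about routing. Section 4 arranges Gaussian elimination by levels. Sections 5 and 6 construct the special nodes and the messages. Section 7 gives the complete algorithm and Section 8 its complexity. Section 9 treats excluded minors, Section 10 proves the lower bounds, and Section 11 concludes.

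## 2 The setting

Let $G=(V,E)$ be a connected graph with $N\ge4$ nodes and diameter $D$. The state is a zero mean Gaussian vector with inverse covariance $\Sigma>0$, where $[\Sigma]_{u,v}=0$ for distinct nonadjacent $u,v$. Node $v$ observes $y_v$, which is $c_v$ times its state plus independent Gaussian noise of variance $\sigma_v^2>0$. The posterior covariance is $J^{-1}$ and the posterior mean $\hat x$ solves
$$J\hat x=b,\qquad J:=\Sigma+\operatorname{diag}(c_v^2/\sigma_v^2),\qquad b_v:=c_vy_v/\sigma_v^2. \tag{1}$$
We call any positive definite $J$ with this zero pattern a *model on $G$*. Node $v$ knows $b_v$ and has to find $\hat x_v$.

We use the following conventions.

1. Communication is synchronous. In a *broadcast round*, each node sends one real number, which all its neighbors hear. In a *link round*, it may send a different number to each neighbor. Local arithmetic is exact and is not counted as a round.
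2. The schedule is fixed beforehand, so messages need no headers.
3. Except in Section 10.2, the rules used by the nodes may depend on $G$ and $J$, but not on $b$. We call their computation the *design*. The posterior variances do not depend on $b$ and can be computed during the design.
4. An algorithm is *linear* if each message and output of node $v$ is a linear combination of $b_v$ and the numbers it has received. The coefficients are its *gains*.
5. We write $\lambda:=\lceil\log_2N\rceil$. For a function $f$ on the nodes and a set or path $P$, $f(P)$ is the sum of $f$ over the nodes of $P$.

We also use one tail bound. If $Z$ is a sum of independent random variables with values in $[0,B]$, then $\mathbb Ee^{Z/B}\le e^{2\mathbb EZ/B}$, and hence
$$\Pr\{Z\ge2\,\mathbb EZ+Bs\}\le e^{-s}. \tag{2}$$

## 3 Review of routing

Suppose first that $k$ numbers, held at arbitrary nodes, must reach every node. We use the ordering of [10]. Let $d(s,v)$ be the distance from the holder of number $s$ to $v$. Sort the numbers lexicographically by $(d(s,v),s)$, and let $p(s,v)$ be the position of $s$. Node $v$ broadcasts number $s$ in round $d(s,v)+p(s,v)$. These rounds are distinct for distinct $s$.

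Let $w$ be a neighbor of $v$ with $d(s,w)=d(s,v)-1$. Every number that precedes $s$ at $w$ also precedes it at $v$, so $p(s,w)\le p(s,v)$. Therefore $v$ hears $s$ before it has to send it. This proves the following.

**Lemma 1.** *Any $k$ numbers can be delivered to all nodes in $D+k$ broadcast rounds.*

Suppose next that each number must follow its own path of at most $H$ nodes, and that each node lies on at most $\Gamma$ paths, with $\Gamma,H\le N^{O(1)}$. As in [8], divide time into phases. Each number waits an independent, uniformly chosen number of phases in $\{1,\dots,\lceil\Gamma/\lambda\rceil\}$, and then advances one edge per phase. In a given phase, a given node has at most $\lambda$ numbers to send in expectation. By (2) and a union bound, with probability at least $1/2$ all these counts are $O(\lambda)$. Each phase then takes $O(\lambda)$ rounds.

**Lemma 2.** *Under these conditions, all the numbers can be delivered in $O(\Gamma+H\lambda)$ broadcast rounds.*

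## 4 Gaussian elimination by levels

Let $X_0=V,X_1,\dots,X_m$ be sets of special nodes, not necessarily nested, and let $X_{m+1}=\emptyset$. The *level* of $v$ is the largest $i$ with $v\in X_i$. Let $Y_i$ be the set of nodes of level $i$, and put $U_i:=Y_0\cup\dots\cup Y_i$ and $U_{-1}:=\emptyset$. Then
$$Y_i\subseteq X_i,\qquad U_i\cap X_{i+1}=\emptyset,\qquad U_m=V.$$

Let $H_i$ be the inverse of the principal submatrix of $J$ on $U_i$, padded with zeros to size $N\times N$. Let $M_i$ agree with $H_i$ on $Y_i\times Y_i$ and be zero elsewhere. Since $U_i$ avoids $X_{i+1}$, this principal submatrix is block diagonal with respect to the components of $G-X_{i+1}$. The same is therefore true of $M_i$.

The nodes keep a vector $x$, whose *residual* is $r=b-Jx$. We define two procedures:

- Step$(i)$ performs $x\leftarrow x+M_i(b-Jx)$.
- Solve$(i)$ performs Solve$(i-1)$, Step$(i)$, and Solve$(i-1)$ again. Solve$(-1)$ does nothing.

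We claim that Solve$(i)$ leaves $x$ unchanged outside $U_i$ and makes the residual vanish on $U_i$. Exactly one vector has these two properties, namely $x^*=x+H_i(b-Jx)$.

Assume the claim for $i-1$. The first call changes only coordinates in $U_{i-1}$, so it does not change $x^*$. After it, $r$ vanishes on $U_{i-1}$, and so $H_ir$ and $M_ir$ agree on $Y_i$. After Step$(i)$, the vector $x$ therefore agrees with $x^*$ outside $U_{i-1}$. The residual of $x^*$ vanishes on $U_{i-1}$, so by uniqueness the second call returns $x^*$. We have shown:

**Lemma 3.** *Solve$(m)$ returns $\hat x$. It executes $2^{m+1}-1$ steps, and executes Step$(m)$ once. The matrix $M_i$ couples only nodes of $Y_i$ that lie in the same component of $G-X_{i+1}$.*

## 5 Finding the special nodes

Give each node a rational weight $\mu(v)\in[1/N,1]$. In this section we remove a few nodes so that, in each remaining component, every node can send traffic in proportion to its weight along short paths.

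Let $C$ be a connected set of nodes and $W:=\mu(C)$. A *sparse cut* is a partition of $C$ into $A,S,B$ with no edge between $A$ and $B$ and with
$$|S|<\min\{\mu(A),\mu(B)\}.$$
A *fan* consists of a root in $C$ and, for each $u\in C$, a path $P_u$ in $C$ from $u$ to the root. Its *load* at $w$ is
$$\Lambda(w):=\sum_{u:\,w\in P_u}\mu(u).$$

Let $\pi>0$ be prices on $C$ with $\pi(C)=1$. The first two stages find either a sparse cut or a fan with
$$\max_u\mu(P_u)\le80\lambda,\qquad \sum_w\pi(w)\Lambda(w)=\sum_u\mu(u)\pi(P_u)\le80\lambda. \tag{3}$$

Both stages grow regions. Given node lengths $\ell\ge0$ and a starting set, let $d(v)$ be the least value of $\ell(P)$ over paths $P$ from that set to $v$, and $\infty$ if there is none. For $\rho>0$ put
$$A_\rho:=\{v:d(v)<\rho\},\qquad S_\rho:=\{v:d(v)-\ell(v)<\rho\le d(v)\},$$
and let $B_\rho$ contain the other nodes. If $v$ and $w$ are adjacent, then $d(w)-\ell(w)\le d(v)$, so no edge joins $A_\rho$ to $B_\rho$. Each $v$ belongs to $S_\tau$ for an interval of $\tau$ of length at most $\ell(v)$. Hence
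$$\int_0^\rho|S_\tau|\,d\tau\le\ell(A_\rho\cup S_\rho). \tag{4}$$

### 5.1 Stage 1: Finding a core

Take $\ell:=\pi+\mu/W$, so that $\ell(C)=2$. Let $\gamma:=W/30$ and $R:=\ln(3N)/\gamma$. Grow a region from any single node, its *center*, and set
$$f(\rho):=\frac1N+\int_0^\rho|S_\tau|\,d\tau\le3.$$
If $|S_\rho|>\gamma f(\rho)$ throughout $(0,R]$, then $f(R)>e^{\gamma R}/N=3$, which is impossible. By (4), some $\rho\in(0,R]$ therefore satisfies
$$|S_\rho|\le\gamma\bigl(1/N+\ell(A_\rho\cup S_\rho)\bigr).$$

Call $A_\rho$ a *piece*, add $S_\rho$ to a set $S$, and delete both. Repeat in what remains of $C$, with the same $\ell$, $\gamma$ and $R$, until nothing is left. Each repetition deletes its center, so there are at most $N$ of them. Thus
$$\mu(S)\le|S|\le3\gamma=W/10.$$
There are no edges between different pieces, and their total weight is at least $9W/10$.

Suppose that every piece weighs at most $W/3$. Collect pieces until their weight first exceeds $W/10$. It is then at most $13W/30$, so the other pieces also weigh more than $W/10$. This gives a sparse cut.

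Otherwise some piece $Z_0$ weighs more than $W/3$. We take its center as the root. Every node of $Z_0$ has a path $P$ to the root with $\ell(P)<R$, and hence
$$\pi(P)\le\frac{30\ln(3N)}W,\qquad \mu(P)\le30\ln(3N). \tag{5}$$

### 5.2 Stage 2: Attaching the other nodes

Suppose that $Z_j\supseteq Z_0$ has been found and that $W_j:=\mu(C\setminus Z_j)>0$. Grow a region in $C$ from $Z_j$, with $\ell=0$ on $Z_j$ and $\ell=\pi+\mu/W_j$ elsewhere. Since $\ell(C)\le2$, (4) gives a $\rho\in(0,8/W_j]$ with $|S_\rho|\le W_j/4$.

We have $\mu(A_\rho)>W/3>|S_\rho|$. So either this partition is a sparse cut, or $\mu(B_\rho)\le|S_\rho|$. In the second case put $Z_{j+1}:=A_\rho$. Then
$$W_{j+1}=\mu(S_\rho)+\mu(B_\rho)\le W_j/2.$$
Each node of $Z_{j+1}\setminus Z_j$ has a path to $Z_j$ whose nodes outside $Z_j$ have total price at most $8/W_j$ and total weight at most $8$.

A nonzero $W_j$ lies in $[1/N,N]$, so there are at most $2\lambda+1$ repetitions. We obtain $P_u$ by concatenating these paths, finishing with a path from (5), and erasing any loops. A path from repetition $j$ is used only when $u\notin Z_j$, and then at most once. Therefore both quantities in (3) are at most
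$$30\ln(3N)+8(2\lambda+1)\le80\lambda.$$

### 5.3 Stage 3: Spreading the load

Start with $\pi\equiv1$ on $C$. Run the first two stages with prices $\pi/\pi(C)$, multiply each $\pi(w)$ by $1+\Lambda(w)/W$, and repeat until $N$ fans have been produced or a sparse cut is found.

Suppose that $N$ fans are produced, and let $\bar\Lambda$ be their average load. Since $0\le\Lambda\le W$ and $1+z\ge2^z$ on $[0,1]$, (3) gives for the final prices
$$2^{N\bar\Lambda(w)/W}\le\pi(w)\le\pi(C)\le N(1+80\lambda/W)^N.$$
Taking logarithms and using $W\le N$, we get $\bar\Lambda(w)\le120\lambda$.

We apply this procedure first to $C=V$. Whenever it finds a sparse cut, we remove $S$ and start afresh in each resulting component. Charge $\mu(v)$ to each node $v$ in whichever of $A$ and $B$ has fewer nodes. These charges add up to more than $|S|$. The component of a charged node shrinks by at least half, so no node is charged more than $\lambda$ times.

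There are at most $N$ cuts. Each region needs a shortest path computation and the inspection of $O(N)$ partitions. We have thus obtained:

**Lemma 4.** *In polynomial time one can find a set $X'$ with $|X'|\le\lambda\mu(V)$, and a list of $N$ fans in each component $C$ of $G-X'$, with two properties. Every path in these fans has weight at most $80\lambda$. For a fan drawn uniformly from the list of $C$,*
$$\sum_{u\in C}\mu(u)\Pr\{w\in P_u\}\le120\lambda\qquad\text{for all }w\in C. \tag{6}$$

## 6 The messages

Let $t:=\lceil\sqrt N\rceil$ and $k_i:=|X_i|$. If $k_i\le2\lambda t$, we stop and set $m:=i$. Otherwise we obtain $X_{i+1}$ from Lemma 4, with
$$\phi_i:=\frac{k_i}{4\lambda N},\qquad \mu(v):=\begin{cases}\max\{\phi_i,1/t\}&v\in X_i,\\ 1/t&v\notin X_i.\end{cases} \tag{7}$$
Since $\mu(V)\le\phi_ik_i+t$, we have
$$k_{i+1}\le\frac{k_i^2}{4N}+\lambda t.$$
If $k_{i+1}>2\lambda t$, this implies $k_{i+1}/(2N)\le(k_i/(2N))^2$. Hence the process stops, and
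$$N^{-1/2}<\frac{k_i}{2N}\le2^{-2^i}\qquad\text{for }i<m.$$
Taking $i=m-1$ gives the following bound, which also holds when $m=0$:
$$2^m\le\lambda. \tag{8}$$

We now implement Step$(i)$. In one round, every node broadcasts $x_v$ and computes $r_v$. For $i=m$, the at most $2\lambda t$ residuals on $Y_m$ are sent to all nodes by Lemma 1, and each node of $Y_m$ applies its row of $M_m$.

For $i<m$, Lemma 3 allows the components of $G-X_{i+1}$ to work in parallel. In a component $C$, divide $Y:=Y_i\cap C$ into $g=\lceil|Y|/t\rceil$ groups of at most $t$ nodes. Since $k_i\ge t$, we have $g\le2k_i/t$.

For each ordered pair $(I,I')$ of groups, including $I=I'$, draw a fan independently and uniformly from the list of $C$. The nodes of $I$ send their residuals to its root. The root computes $[M_i]_{I',I}\,r_I$ and sends each entry to the corresponding node of $I'$, along the reversed path of the fan. The $g$ entries received by node $v$ add up to $[M_ir]_v$.

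Each node of $Y$ accounts for $2g$ paths and has weight at least $\phi_i$. By (6), the expected number of paths through a node is at most
$$2g\,\frac{120\lambda}{\phi_i}\le\frac{4k_i}{t}\cdot120\lambda\cdot\frac{4\lambda N}{k_i}=O(\lambda^2t).$$
The pairs of groups are independent, and each contributes at most $2t$ paths. By (2) and a union bound, with probability at least $1/2$ every node of $G$ lies on at most $\Gamma=O(\lambda^2t)$ paths. Since all weights are at least $1/t$, each path has at most $80\lambda t$ nodes. Applying Lemma 2 in each direction gives:

**Lemma 5.** *Step$(m)$ takes at most $D+2\lambda t+1$ broadcast rounds. Every other step takes $O(\lambda^2t)$ broadcast rounds.*

## 7 The complete algorithm

The random choices below are made only during the design. They are checked against the bounds above and redrawn if necessary, so the algorithm that runs on the observations is deterministic.

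**Begin design**

*Input:* $G$ and $J$.

1. Construct $X_0,\dots,X_m$ and their lists of fans from (7) and Lemma 4.
2. For each $i<m$, form the groups and choose the fans and the delays.
3. Compute $M_0,\dots,M_m$. For $i<m$, give each block of $M_i$ to its root. Give each row of $M_m$, and each row of $J$, to its node.

**End design**

**Begin distributed algorithm**

*Input at node $v$:* $b_v$. *Output at node $v$:* $\hat x_v$.

1. Set $x_v\leftarrow0$.
2. For $s=1,\dots,2^{m+1}-1$:
   - Let $2^i$ be the largest power of two that divides $s$.
   - Broadcast $x_v$ and compute $r_v=b_v-[Jx]_v$.
   - Take part in the multiplication by $M_i$ of Section 6.
   - If $v\in Y_i$, set $x_v\leftarrow x_v+[M_ir]_v$.
3. Output $x_v$.

**End algorithm**

The loop visits the levels in the order $0,1,0,2,0,1,0,\dots$, which is the order of the steps in Solve$(m)$.

## 8 Complexity of the algorithm

By Lemma 3 and (8), there are fewer than $2\lambda$ steps, and only one has level $m$. Lemma 5 then bounds the number of rounds by $D+O(\lambda^3t)$.

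The root for $(I,I')$ uses at most $t|I|$ gains and lies on at least $|I|$ paths. A node therefore performs $O(t\Gamma+N)=O(\lambda^2N)$ operations per step. We arrive at the main result.

**Theorem 1.** *For every connected graph $G$ and every model $J$ on $G$ that is known in advance, there is a linear algorithm that, for every $b$, gives each node its exact posterior mean in*
$$D+O(\sqrt N\log^3N)$$
*broadcast rounds. Each node performs $O(N\log^3N)$ arithmetic operations. The constants are absolute. The schedule depends only on $G$ and can be found in expected polynomial time. The gains can be computed from $J$ with polynomially many arithmetic operations.*

### Example

In a family of expander graphs of bounded degree, $D=O(\log N)$, while every balanced separator and every feedback vertex set has $\Omega(N)$ nodes. Sending the values of such a set to every node takes $\Omega(N)$ rounds, even with precomputed gains. Theorem 1 gives $O(\sqrt N\log^3N)$.

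### 8.1 Rounded messages

Suppose that the eigenvalues of $J$ lie in $[1/\kappa,1]$, that $\|b\|\le1$, and that $0<\varepsilon\le1$. Round each number to a multiple of $\delta$ when it is first sent, and form the residuals from the rounded $x$.

We have $\|M_i\|\le\|H_i\|\le\kappa$. Rounding $x$, $r$ and the block products therefore perturbs one step by at most
$$2\kappa\delta\sqrt N+\delta N^{3/2}\le\eta:=3\kappa\delta N^{3/2}.$$
The exact Step$(i)$ and Solve$(i)$ are affine maps that fix $\hat x$. Their linear parts $I-M_iJ$ and $I-H_iJ$ have norm at most $2\kappa$.

Let $e_i$ be the largest difference between the rounded and the exact Solve$(i)$ on a common input. Then $e_{-1}=0$ and
$$e_i\le2\kappa(2\kappa e_{i-1}+\eta)+e_{i-1},$$
so $e_i+\eta\le(5\kappa^2)^{i+1}\eta$. Choose $\delta$ so that $(5\kappa^2)^{m+1}\eta=\varepsilon$.

If a rounded call starts within distance $s\ge1$ of $\hat x$, its second recursive call starts within $2\kappa(2\kappa s+1)+1\le7\kappa^2s$. Since $\|\hat x\|\le\kappa$, all iterates stay within $\kappa(7\kappa^2)^{m+1}$ of $\hat x$. By (8), we obtain:

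**Corollary 1.** *Under these assumptions, and with exact local arithmetic, messages of $O(\log(N/\varepsilon)+\log(2\kappa)\log\log N)$ bits give $\|x-\hat x\|\le\varepsilon$ in the number of rounds of Theorem 1.*

### 8.2 Sampling from the posterior

Let each node draw an independent standard normal variable $\xi_v$. Write $M_i=F_iF_i^T$, where $F_i$ has the same blocks as $M_i$. In the last execution of Step$(i)$, for each $i$, add also $F_i\xi$ to $x$. This at most doubles the traffic of that step.

These last executions occur in the order $m,m-1,\dots,0$, and each directly follows Solve$(i-1)$. By Section 4, the step without noise sets $x$ on $Y_i$ to its posterior conditional mean, given the coordinates outside $U_i$, which are already final. The conditional covariance is $M_i$. Each level is thus drawn from its correct conditional distribution.

**Corollary 2.** *For a model known in advance, an exact joint sample from the posterior, with each node holding its own coordinate, can be drawn in $D+O(\sqrt N\log^3N)$ broadcast rounds.*

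## 9 Message passing in graphs with an excluded minor

Suppose that $G$ has no $K_h$ minor, where $h\le N+1$. Planar graphs have $h=5$. We show that random paths then cross so often that the entries of $M_i$ can be applied at the crossings. In this section we use link rounds.

### 9.1 Sums along paths

Consider disjoint connected sets of nodes. A *shortcut of quality $Q$* adds a subgraph to each set so that the union has diameter at most $Q$, with each edge in at most $Q$ of the added subgraphs. We use three published results.

1. Every such collection in $G$ has a shortcut of quality $hD\lambda^{O(1)}$ [7, Theorem 1.2 and Lemma 1.1].
2. The same holds, up to a factor $\lambda^{O(1)}$, in the graph formed from $N^{O(1)}$ copies of $G$ by joining the copies of each node in a clique [1, Theorem 3.11].
3. Given a shortcut of quality $Q$, all the sets can sum one number per node, and deliver the sum to their nodes, in $Q\lambda^{O(1)}$ rounds [1, Proposition 2.3]. This is done by adding and forwarding along trees, so it applies to real numbers.

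Now take a family of paths with at most $\omega\le N^{O(1)}$ through any node. As in [1, Lemma 3.3], color their edges, counted with multiplicity, with $4\omega$ colors so that the colors at each node are distinct. Put each edge in the copy of $G$ given by its color, and join consecutive edges through the cliques. The paths become disjoint. One round in the new graph takes $4\omega$ rounds in $G$. Hence sums along all the paths take
$$\omega hD\lambda^{O(1)}\text{ link rounds}. \tag{9}$$

### 9.2 Crossings of random paths

Let $C$ be a component from Lemma 4, and write $P_{j,u}$ for the path of $u$ in fan $j$. A *random path* is $P_{j,u}$ with $j$ uniform and $u$ drawn independently with probability $\mu(u)/\mu(C)$.

We claim that two independent random paths meet with probability at least $1/(2h^4)$. The use of an excluded minor to force crossings follows [3].

Draw independent nodes $u_a$ for $1\le a\le h$, nodes $u_{ab}=u_{ba}$ for unordered pairs $a\ne b$, and fans $j_{ab}$ for ordered pairs $a\ne b$. Consider the $2h(h-1)$ paths
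$$P_{ab}:=P_{j_{ab},u_a},\qquad P'_{ab}:=P_{j_{ab},u_{ab}}.$$
Any two that share neither their node variable nor their fan variable are independent random paths. There are fewer than $2h^4$ such pairs. If the claim failed, some outcome would make all these pairs disjoint.

In that outcome the sets $B_a:=\bigcup_bP_{ab}$ are connected and disjoint. The sets $P'_{ab}\cup P'_{ba}$ are also connected and mutually disjoint. Each meets $B_a$ and $B_b$, and no other $B_c$. They supply a $K_h$ minor, a contradiction.

### 9.3 The new messages

Let $\beta:=2^{\lceil\sqrt\lambda\rceil}$ and $\phi:=1/(2\lambda\beta)$. In place of (7), use weight $\max\{\phi,1/N\}$ on $X_i$ and $1/N$ elsewhere. Stop when $k_i\le2\lambda$. Lemma 4 gives $k_{i+1}\le k_i/(2\beta)+\lambda$, so $k_{i+1}\le k_i/\beta$ whenever $i+1<m$. Thus $m\le\sqrt\lambda+1$, and there are at most $4\beta$ steps. Step$(m)$ takes $D+O(\lambda)$ rounds.

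For $i<m$, let $Y=Y_i\cap C$ as before. Give each $u\in Y$ a set of $n:=8h^4\lambda$ independent random paths. With each of them, $P_{j,u'}$, include the *access path* $P_{j,u}$, which has the same root.

For distinct $u,v\in Y$, the probability that none of their random paths meet is at most $e^{-4\lambda}\le N^{-4}$. Since $\mu(C)\ge\phi|Y|$, (6) bounds the expected number of random and access paths through a node by $240n\lambda/\phi$. By (2) and a union bound, some choice makes all pairs meet and has $\omega=O(h^4\lambda^3\beta)$.

Each $u$ sends $r_u$ along its access paths and then along its random paths. For each $v\ne u$, one chosen node where their random paths meet forms $[M_i]_{v,u}r_u$ and assigns it to one random path of $v$ through that node. These products are summed along the random paths of $v$ and returned along its access paths. Node $v$ adds the diagonal term itself.

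Sending a number along a path is a sum with a single nonzero term, so a step takes four applications of (9). The total is $h^5D\beta^2\lambda^{O(1)}$ rounds.

**Theorem 2.** *If $G$ has no $K_h$ minor, then for every model on $G$ that is known in advance, a linear algorithm finds the exact posterior means in $h^5D\,2^{O(\sqrt{\log N})}$ link rounds.*

## 10 Lower bounds

We prove the lower bounds for link rounds, so they also hold for broadcast rounds. Some regularity of the messages is needed, since otherwise one real number could encode many.

### 10.1 Known models

Let $J$ be the identity plus the Laplacian of $G$. All entries of $J^{-1}$ are positive, so each mean depends on every observation. At least $D$ rounds are needed.

For the other term we use a graph of the type introduced in [18,5]. Let $n=2^q$ and $k=qn$. Take $k$ disjoint paths $v_{a,1},\dots,v_{a,n}$ and a complete binary tree with $n$ leaves. Join leaf $j$ to $v_{a,j}$ for every $a$. Then $N=qn^2+2n-1$ and $D\le2q+2$.

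Let $J$ be the identity plus the Laplacian with weight $1$ on the paths and weight $\theta$ on the other edges. Consider the $k\times k$ block of $J^{-1}$ that maps the nodes $v_{a,1}$ to the nodes $v_{a,n}$. It is diagonal with positive diagonal entries when $\theta=0$, and so it is nonsingular for small $\theta>0$. Fix such a $\theta$, and let $b$ vary over the vectors supported on the nodes $v_{a,1}$.

Give $v_{a,j}$ position $j$, and give each tree node the index of its leftmost leaf. Only tree edges can join positions that differ by more than one. At most $q$ of them, one per level of the tree, join a position at most $\tau$ to a position greater than $\tau$.

Let $V_\tau$ be the set of nodes with position at least $\tau+2$. The data in $V_0$ do not depend on $b$. What $V_\tau$ knows after round $\tau$ is determined by what $V_{\tau-1}$ knew before it and by at most $q$ further messages.

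If the algorithm stops after $T\le n-2$ rounds, the outputs at the nodes $v_{a,n}$ are therefore determined by at most $qT<k$ numbers. These outputs determine $b$. With continuous messages, we would have a continuous injection of $\mathbb R^k$ into a Euclidean space of smaller dimension, contrary to the Borsuk–Ulam theorem. Hence $T\ge n-1$.

**Theorem 3.** *Every connected graph carries a model for which the exact means require $D$ rounds. For infinitely many $N$, there is a model on a graph of diameter $O(\log N)$ for which every algorithm with continuous messages requires $\Omega(\sqrt{N/\log N})$ link rounds. Both statements hold when the model is known in advance.*

In particular, for fixed $h$, Theorem 2 is within a factor $N^{o(1)}$ of the worst case over models on each individual graph.

### 10.2 Models known only locally

Suppose now that the rules may depend on $G$, but that node $v$ starts with only $b_v$ and row $v$ of $J$.

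Then $2N$ rounds suffice, by extrapolation as in [21]. The nodes compute $(I-J)^sb$ for $s<2N$. This gives node $v$ the first $2N$ Taylor coefficients of $[(I-z(I-J))^{-1}b]_v$. These determine that rational function, whose numerator and denominator have degrees at most $N-1$ and $N$. Its value at $z=1$ is $\hat x_v$.

We show that the order $N$ cannot be improved. Luo and Tsitsiklis [14] proved a quadratic two-party bound for an entry of the inverse of a sum of general matrices. We give a direct argument for positive definite models.

Let $G$ consist of two cliques of size $k=4q$ joined by a perfect matching, so that $N=8q$ and $D=2$. Write
$$J=\begin{pmatrix}A&F\\F&B\end{pmatrix},\qquad \hat x=\begin{pmatrix}x_1\\x_2\end{pmatrix},$$
where $F$ is diagonal. Assume that all messages and outputs are continuously differentiable functions of the node's data and of the numbers it has received. Suppose that $T$ rounds give the exact means on a nonempty open set of pairs $(J,b)$. Choose a point of this set with $F$ nonsingular and $x_1\ne0$. Fix $F$ and $b$, and let the symmetric matrices $A$ and $B$ vary nearby.

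List the numbers that cross the matching in order of time, followed by the $2k$ outputs, as $z_1,\dots,z_c$. Here $c\le2k(T+1)$. Each is a continuously differentiable function of the earlier ones and of only one of $A$ and $B$.

By the chain rule and induction, the kernel of the derivative of $(z_1,\dots,z_s)$ is a product $K_A^s\times K_B^s$. The space $K_A^s$ is the common kernel of the partial derivatives, with respect to $A$, of the functions computed by the first clique. It depends only on $A$ and $z_1,\dots,z_s$, and its codimension is at most $c$. The corresponding statements hold for $K_B^s$.

Rank is lower semicontinuous. We can therefore shrink the open set so that, for every $s$, the dimensions of these spaces and the rank of the derivative of $(z_1,\dots,z_s,\hat x)$ are constant. The derivative of $\hat x$ in a direction $(\dot A,\dot B)$ is
$$-J^{-1}\begin{pmatrix}\dot Ax_1\\ \dot Bx_2\end{pmatrix}. \tag{10}$$
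Its rank on $K_A^s\times K_B^s$ is thus the constant
$$d_s=\dim(K_A^sx_1)+\dim(K_B^sx_2).$$
We have $d_0\ge4q$, $d_c=0$ and $d_{s+1}\ge d_s-1$. Choose $s$ with $d_s=2q$, and fix a point $(A_0,B_0)$. Exchanging the cliques if necessary, assume that $\dim(K_B^sx_2)\ge q$ there.

Keep $A=A_0$. By the constant rank theorem, the nearby $B$ that produce the same $z_1,\dots,z_s$ form a manifold with tangent space $K_B^s$. The off-diagonal blocks of $J^{-1}$ are nonsingular because $F$ is. By (10), the values of $x_1$ on this manifold span at least $q$ dimensions. Choose points of the manifold that give linearly independent values $w_1,\dots,w_q$.

The space $K_A^s$ is the same at all these points, and $\dim(K_A^sw_j)\le d_s=2q$. So the map
$$\dot A\mapsto(\dot Aw_1,\dots,\dot Aw_q)$$
has rank at most $2q^2$ on $K_A^s$. On all symmetric matrices it has rank $qk-q(q-1)/2$, as one sees by taking the $w_j$ as basis vectors. Consequently
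$$8q(T+1)\ge c\ge\operatorname{codim}K_A^s\ge4q^2-\frac{q(q-1)}2-2q^2\ge\frac{3q^2}2.$$

**Theorem 4.** *For every $N$ divisible by $8$, there is a graph of diameter two with the following property. If each node knows only its own row of $J$ and entry of $b$, then every algorithm with continuously differentiable messages and outputs that is exact on a nonempty open set of instances takes at least $3N/128-1$ link rounds.*

## 11 Concluding remarks

For a known Gaussian model, exact estimation can be fast even on a graph that is far from every tree. A bottleneck limits the traffic between two parts of the network, but by the Markov property it also limits how much they need to tell each other. Where there is no bottleneck, the network has enough capacity to share the work of dense elimination. Together these two facts bound the cost of all the loops by $\tilde O(\sqrt N)$ rounds.

The method has two costs. The gains must be recomputed when the model changes, which Theorem 4 shows cannot be done quickly in general. Also, a node may store and apply $\tilde O(N)$ gains, so the saving is in communication time and not in total arithmetic.

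We have not determined the best number of rounds for each individual graph. For expanders of bounded degree, our results leave it between $\Omega(\log N)$ and $O(\sqrt N\log^3N)$.
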